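\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{L_{\tau}^{\operatorname{block}}}

\begin{document}

\title{A Short Convergence Proof for Stochastic Block Bregman Projection with Polyak-like and Projective Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The stochastic block Bregman projection method of Zhang, Chen, Wang and Zhang treats convex feasibility problems whose constraints may have no common point. In this paper, we give a short, self-contained proof of its main convergence result, the sublinear and linear estimates for a Polyak-like stepsize. Both estimates follow in a few lines, with no loss in the constants, from one scalar recursion for the Bregman distance to the minimizer set. Moreover, the same descent lemma covers the projective stepsizes and improves their linear rate to one that is attained. Finally, the recursion yields exact convergence in expectation for inconsistent problems without a boundedness assumption on the iterates.
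\end{abstract}

\section{Introduction}

Given closed convex sets $C_1,\ldots,C_m\subset\R^n$, the convex feasibility problem (CFP) asks for a point of
\[
C=C_1\cap\cdots\cap C_m .
\]
Successive projections \cite{bregman} solve it when $C\neq\emptyset$. Noisy data can make $C$ empty, and one then minimizes an average of the constraint violations, as in \cite{combettes}. Random blocks of constraints make this practical for large $m$ \cite{nrp,necoara}, while Bregman projections promote structure such as sparsity \cite{lorenz,dai}.

Recently, Zhang, Chen, Wang and Zhang \cite{source} combined these ideas in the model
\[
\min_{x}\ \psi(x)\quad\text{s.t.}\quad x\in\bar X=\arg\min F,\qquad F=\frac1m\sum_{i=1}^m f_i,
\]
where $f_i$ penalizes the violation of $C_i$, and introduced the stochastic block Bregman projection (SBBP) method. Their main result, Theorems 2 and 3 of \cite{source}, consists of a sublinear and a linear estimate for the decreasing mirror stochastic Polyak stepsize (DecmSPS), and it allows $C=\emptyset$. Their Theorems 4 and 5 are companion results for two projective stepsizes when $C\neq\emptyset$.

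To our knowledge, the proofs in \cite{source} are the only ones available for these theorems. For DecmSPS they build on the stochastic Polyak stepsize \cite{loizou}, its decreasing version \cite{orvieto} and its mirror version \cite{dorazio}. They start from the smoothness of the conjugate $\psi^*$ and a free comparison point. One theorem then uses a summation by parts, and the other passes an infimum through a conditional expectation. The projective stepsizes have a separate descent lemma in terms of gradient norms, which are converted back into distances by a regularity constant and the Polyak--\L{}ojasiewicz (PL) inequality.

We instead compare each iterate, from the outset, with its own Bregman projection onto $\bar X$. This point is known before the next block is drawn, and $F$ is minimal there. The analysis thus reduces to one scalar sequence, the Bregman distance $d_k$ from the $k$-th iterate to $\bar X$, whose decrease we measure by function values for every stepsize.

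\subsection{Contributions}

\begin{itemize}
\item \textbf{A short proof of the main result.} Theorems \ref{th:sub} and \ref{th:lin} contain Theorems 2 and 3 of \cite{source}. Both are read off from the recursion (\ref{eq:rec}), and no lemma of \cite{source} is assumed. The ingredients are standard; the gain lies in the steps that are no longer needed (Table \ref{tab}).
\item \textbf{A direct route for projective stepsizes.} Theorem \ref{th:proj} needs neither the regularity constant nor the PL inequality, and it implies Theorems 4 and 5 of \cite{source}. Its rate depends linearly, rather than quadratically, on the growth constant.
\item \textbf{Exact convergence.} Convergence to $\bar X$ for inconsistent problems is asserted in \cite{source}, but it does not follow from the linear estimate given there. Theorem \ref{th:exact} derives it from (\ref{eq:rec}). The other proofs do not depend on this theorem.
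\end{itemize}

\subsection{Organization}

Section \ref{sec:pre} collects elementary tools. Section \ref{sec:alg} recalls the method and states the one-step inequalities. Section \ref{sec:conv} gives the convergence theorems, Section \ref{sec:ex} specializes them to linear systems, and Section \ref{sec:end} concludes. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $[m]=\{1,\ldots,m\}$ and use the Euclidean norm. For a nonempty block $J\subset[m]$, let $f_J=\frac1{|J|}\sum_{i\in J}f_i$. We put $\bar F=\min F$ and $\bar x_K=\frac1K\sum_{k=0}^{K-1}x_k$.

\subsection{Convex analysis tools}

A function $h$ is $\ell$-smooth if its gradient is $\ell$-Lipschitz. In that case
\begin{equation}\label{eq:smooth}
h(y)\le h(x)+\langle\nabla h(x),y-x\rangle+\tfrac{\ell}{2}\|y-x\|^2\quad\text{for all }x,y.
\end{equation}
The next lemma is classical \cite[Theorem 2.1.5]{nesterov}. The main result uses only part (a).

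\begin{lemma}\label{lem:smooth}
Let $h:\R^n\to[0,\infty)$ be convex and $\ell$-smooth, and let $g=\nabla h(x)$. Then
\begin{enumerate}[(a)]
\item $h(x)\ge\|g\|^2/(2\ell)$;
\item $\langle g,x-z\rangle\ge h(x)+\|g\|^2/(2\ell)$ whenever $h(z)=0$.
\end{enumerate}
\end{lemma}

\subsection{Bregman distance tools}

Let $\psi:\R^n\to\R$ be $\mu$-strongly convex. This means that, for $x^*\in\partial\psi(x)$, the Bregman distance satisfies
\begin{equation}\label{eq:strong}
D_\psi^{x^*}(x,z):=\psi(z)-\psi(x)-\langle x^*,z-x\rangle\ge\tfrac\mu2\|z-x\|^2 .
\end{equation}
The Fenchel conjugate $\psi^*$ is differentiable, and $\nabla\psi^*(x^*)$ is the unique $x$ with $x^*\in\partial\psi(x)$ \cite{rw}. We use $\psi^*$ only to state the method.

\section{The algorithmic framework}\label{sec:alg}

This section recalls the method and stepsizes of \cite{source} and states what one step achieves. The proofs are in Appendix \ref{app:A}.

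\subsection{The SBBP method}

The following standing assumption combines Assumptions 1 and 4 of \cite{source}.

\begin{assumption}\label{as:main}
\begin{enumerate}[(a)]
\item $\bar X\neq\emptyset$, and $\psi:\R^n\to\R$ is $\mu$-strongly convex with $\mu>0$.
\item Each $f_i$ is convex and $L_i$-smooth with $L_i>0$. We put $L_{\max}=\max_iL_i$.
\item The blocks $J_0,J_1,\ldots$ are independent copies of a random set $J\subset[m]$ of size $\tau$, with $\mathbf P(i\in J)=\tau/m$ for all $i$. In particular, $\E f_J=F$.
\end{enumerate}
\end{assumption}

Starting from $x_0\in\R^n$ and $x_0^*\in\partial\psi(x_0)$, SBBP iterates
\[
g_k=\nabla f_{J_k}(x_k),\qquad x_{k+1}^*=x_k^*-t_kg_k,\qquad x_{k+1}=\nabla\psi^*(x_{k+1}^*).
\]
The strongly convex function $D_k=D_\psi^{x_k^*}(x_k,\cdot)$ has a unique minimizer $z_k$ on the closed convex set $\bar X$. Define
\[
d_k=D_k(z_k),\qquad G_k=F(x_k)-\bar F .
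\]
In the notation of \cite{source}, $d_k=\operatorname{dist}_\psi^{x_k^*}(x_k,\bar X)^2$. We write $\E_k$ for expectation conditional on $J_0,\ldots,J_{k-1}$. These blocks determine $x_k$ and $z_k$. They take finitely many values, so all expectations below are finite.

\begin{lemma}[basic descent lemma]\label{lem:basic}
The inequality
\[
d_k-d_{k+1}\ge s\langle g_k,x_k-z_k\rangle-\frac{s^2}{2\mu}\|g_k\|^2
\]
holds for $s=t_k$, and more generally whenever $(t_k-s)\langle g_k,x_{k+1}-z_k\rangle\ge0$.
\end{lemma}

For $s=t_k$, this is the usual mirror descent estimate \cite{beck}, based on the three-point identity \cite{chen}, evaluated at $z_k$. Comparing with a projection is also customary in Euclidean analyses under linear regularity; see, e.g., \cite{nrp}.

\subsection{The choice of stepsize}

\subsubsection{The Polyak-like stepsize}

Fix real numbers $l_J^*\le\inf f_J$, a constant $\gamma_b>0$ and a nonincreasing positive sequence $\{\lambda_k\}$. With $h_k=f_{J_k}-l_{J_k}^*\ge0$, DecmSPS can be written as
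\begin{equation}\label{eq:sps}
t_k=\lambda_k\eta_k,\qquad
\eta_k=\min\Big\{\frac{\mu\,h_k(x_k)}{\|g_k\|^2},\ \eta_{k-1}\Big\},\qquad
\eta_{-1}=\frac{\gamma_b}{\lambda_0},\quad t_{-1}=\gamma_b,
\end{equation}
where the quotient is $+\infty$ if $g_k=0$. Set
\[
\theta_k=1-\frac{\lambda_k}2,\qquad
\tilde L=\min\Big\{\frac{\mu}{2L_{\max}},\frac{\gamma_b}{\lambda_0}\Big\},\qquad
\sigma_\tau^2=\bar F-\E\,l_J^*\ge0 .
\]

\begin{lemma}\label{lem:sps}
Under Assumption \ref{as:main}, DecmSPS satisfies $\tilde L\le\eta_k\le\eta_{k-1}\le\gamma_b/\lambda_0$, and
\begin{gather}
d_k-d_{k+1}\ge t_k\big[\theta_kh_k(x_k)-h_k(z_k)\big],\label{eq:rec}\\
\E_kh_k(x_k)=G_k+\sigma_\tau^2,\qquad \E_kh_k(z_k)=\sigma_\tau^2 .\label{eq:mean}
\end{gather}
\end{lemma}

A Euclidean version of (\ref{eq:rec}) with a fixed comparison point appears in \cite[Proposition 3.7]{bauschke}, and the idea goes back to \cite{loizou,orvieto}.

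\subsubsection{The projective stepsizes}

\begin{assumption}\label{as:cons}
$C\neq\emptyset$, and each $f_i$ is nonnegative with zero set $C_i$.
\end{assumption}

Under this assumption $\bar X=C$ and $\bar F=0$. Put
\[
S_k=\frac1\tau\sum_{i\in J_k}\|\nabla f_i(x_k)\|^2,\qquad
q_k=\frac1\tau\sum_{i\in J_k}\frac{\|\nabla f_i(x_k)\|^2}{L_i}\ge\frac{S_k}{L_{\max}} .
\]
If $g_k=0$, the iterate does not move. Otherwise, the \emph{block adaptive extrapolated stepsize} $s_k$ and the \emph{exact projective stepsize} $\hat t_k$ are
\begin{equation}\label{eq:proj}
s_k=\frac{\mu S_k}{L_{\max}\|g_k\|^2},\qquad
\hat t_k\in\arg\min_{t\in\R}\big\{\psi^*(x_k^*-tg_k)+t(\langle g_k,x_k\rangle-q_k)\big\},
\end{equation}
with ties broken by any fixed rule. Let $\Lb>0$ be a constant such that $\|g_k\|^2\le\Lb S_k$ for all $k$ and all realizations. The value $1$ always works, and the constant of \cite{source} is the least such bound. Set
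\[
\rho=\frac{\mu}{L_{\max}\Lb}.
\]

\begin{lemma}\label{lem:proj}
Under Assumptions \ref{as:main} and \ref{as:cons}, both stepsizes in (\ref{eq:proj}) satisfy
\[
d_k-d_{k+1}\ge\rho f_{J_k}(x_k).
\]
\end{lemma}

The proof uses $\hat t_k\ge s_k$. Analogous comparisons of a Bregman projection with a Polyak step are made in \cite{gower} and \cite[Proposition 3]{kunstner}.

\section{Convergence analysis}\label{sec:conv}

We now take expectations in Lemmas \ref{lem:sps} and \ref{lem:proj}. The proofs are in Appendix \ref{app:B}.

\subsection{The key assumption}

As in \cite{source}, the linear estimates rest on a growth condition, which gives $G_k\ge\gamma d_k$.

\begin{assumption}[Bregman distance growth condition]\label{as:growth}
There is $\gamma>0$ such that $F(x)-\bar F\ge\gamma\min_{z\in\bar X}D_\psi^{x^*}(x,z)$ for all $x\in\R^n$ and $x^*\in\partial\psi(x)$.
\end{assumption}

\subsection{Convergence of SBBP with DecmSPS}

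The next two theorems form the main result.

\begin{theorem}[sublinear convergence]\label{th:sub}
Let Assumption \ref{as:main} hold, and use DecmSPS with $\lambda_0<2$. For $K\ge1$ and $M=\max_{0\le k<K}d_k$,
\[
\E[F(\bar x_K)-\bar F]\le\frac1{(2-\lambda_0)K}\Big(\frac{2\,\E M}{\lambda_{K-1}\tilde L}+\sigma_\tau^2\sum_{k=0}^{K-1}\lambda_k\Big).
\]
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item Theorem 2 of \cite{source} assumes $\lambda_0\le1$. It has $1$ in place of $2-\lambda_0$, and $D=\max_{k<K}D_k(\hat x)$ in place of $\E M$, for a fixed $\hat x\in\bar X$. Since $M\le D$, it follows from Theorem \ref{th:sub}, whether the random quantity $D$ is read as its mean or as a deterministic upper bound. As in the proof in \cite{source}, the maximum includes $k=0$.
\item The proof in \cite{source} replaces $\theta_k$ by $1/2$ in front of $f_{J_k}(x_k)-f_{J_k}(\hat x)$, which can be negative. We avoid this gap by bounding $\theta_k$ only after taking expectations.
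\end{enumerate}
\end{remark}

\begin{theorem}[linear convergence]\label{th:lin}
Let Assumptions \ref{as:main} and \ref{as:growth} hold, and use DecmSPS. Whenever $\lambda_k<2$,
\[
\E d_{k+1}\le\Big[1-\lambda_k\Big(1-\frac{\lambda_k}2\Big)\gamma\tilde L\Big]\E d_k+\lambda_k\frac{\gamma_b}{\lambda_0}\sigma_\tau^2 .
\]
\end{theorem}

This is exactly Theorem 3 of \cite{source}. Put $\nu=\gamma_b\sigma_\tau^2/\lambda_0$. The constant sequence $\nu/(\gamma\tilde L)$ satisfies the same inequality, so for $\sigma_\tau^2>0$ the theorem alone does not give the convergence stated in Corollary 2(b) of \cite{source}. That statement is nevertheless true.

\begin{theorem}[exact convergence]\label{th:exact}
Let Assumption \ref{as:main} hold, and use DecmSPS. Let $N>0$ satisfy $f_J-l_J^*\le N(F-\bar F+\sigma_\tau^2)$ on $\R^n$ for every block $J$ of positive probability.
\begin{enumerate}[(a)]
\item If $\lambda_0\le1$, then
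\[
\E[F(\bar x_K)-\bar F]\le\frac{2d_0+\nu\big(2N\lambda_0+\sum_{k<K}\lambda_k^2\big)}{\tilde LK\lambda_{K-1}} .
\]
\item If Assumption \ref{as:growth} holds, $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$, then $\E d_K\to0$. For $\lambda_k=1/(c\sqrt{k+1})$ with any $c>0$, we have $\E d_K=\mathcal O(1/\sqrt K)$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}[(a)]
\item Such an $N$ always exists. The function $F-\bar F+\sigma_\tau^2$ is the mean of the nonnegative functions $f_J-l_J^*$, so the reciprocal of the smallest positive block probability works. If all $f_i\ge0$ and $l_J^*=0$, then $N=m/\tau$ works.
\item Exact convergence in \cite{orvieto} relies on bounded iterates, a property that can fail along some sequences of blocks \cite{bauschke}. The result of \cite{shb} concerns a different rule, whose deterministic cap tends to zero. Our proof uses the summability of the decrements of $\eta_k$, a device familiar from the analysis of Adam-type methods \cite{adam}.
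\end{enumerate}
\end{remark}

\subsection{Convergence of SBBP with projective stepsizes}

\begin{theorem}[sublinear and linear convergence]\label{th:proj}
Let Assumptions \ref{as:main} and \ref{as:cons} hold, and use either stepsize in (\ref{eq:proj}). Then
\[
\E F(\bar x_K)\le\frac1K\sum_{k=0}^{K-1}\E F(x_k)\le\frac{d_0}{\rho K}.
\]
If Assumption \ref{as:growth} also holds, then $\E d_k\le(1-\gamma\rho)^kd_0$.
\end{theorem}

Rates of this form are known for orthogonal projections \cite{nrp,necoara}. To compare with \cite{source}, we exclude the trivial case $F\equiv0$ and recall its regularity constant
\[
L=\sup_x\frac{\|\nabla F(x)\|^2}{\frac1m\sum_i\|\nabla f_i(x)\|^2},\qquad\text{with }0/0=0 .
\]

\begin{corollary}[Theorems 4 and 5 of \cite{source}]\label{cor}
Let Assumptions \ref{as:main} and \ref{as:cons} hold, and use either stepsize in (\ref{eq:proj}).
\begin{enumerate}[(a)]
\item $\displaystyle\min_{0\le k<K}\E\|\nabla F(x_k)\|^2\le\frac{2LL_{\max}^2\Lb}{\mu K}\,d_0$.
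\item Under the PL inequality $\frac{\gamma\mu}2F\le\|\nabla F\|^2$, we have $\displaystyle\E F(\bar x_K)\le\frac{4LL_{\max}^2\Lb}{\mu^2\gamma K}\,d_0$.
\item Under Assumption \ref{as:growth}, we have $\displaystyle\E d_k\le\Big(1-\frac{\gamma^2\mu^2}{4L_{\max}^2\Lb L}\Big)^kd_0$.
\end{enumerate}
\end{corollary}

Table \ref{tab} compares the two analyses step by step.

\begin{table}[h]
\centering\small
\caption{The steps in the proofs of \cite{source} and their replacements.}\label{tab}
\begin{tabular}{p{0.22\textwidth}p{0.36\textwidth}p{0.30\textwidth}}
\toprule
Step & In \cite{source} & Here\\
\midrule
One-step estimate & Derived twice from the Lipschitz continuity of $\nabla\psi^*$ & Derived once from (\ref{eq:strong})\\
DecmSPS, sublinear & Summation by parts at a fixed minimizer & Telescoping of (\ref{eq:rec})\\
DecmSPS, linear & Regrouping, then infima before and after conditioning & Expectation of (\ref{eq:rec})\\
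Projective, linear & Gradient norms, the constant $L$, the PL inequality, growth & Function values, growth\\
\bottomrule
\end{tabular}
\end{table}

\section{Application example}\label{sec:ex}

Consider a linear system $Ax=b$ with unit rows $a_i^T$. Take $f_i(x)=\frac12(a_i^Tx-b_i)^2$ and $\psi=\frac12\|\cdot\|^2$, so that $\mu=L_{\max}=1$. Let $\sigma_{\max}$ and $\sigma_+$ be the largest and the smallest positive singular values of $A$. Since $F(x)-\bar F=\frac1{2m}\|A(x-z)\|^2$ for $z\in\bar X$, Assumption \ref{as:growth} holds with $\gamma=\sigma_+^2/m$. Theorem \ref{th:exact}(b) therefore gives mean-square convergence to the set of least-squares solutions, for every $b$ and every rank of $A$.

If the system is consistent, then $L=\sigma_{\max}^2/m$. The contraction factors in Theorem \ref{th:proj} and Corollary \ref{cor}(c) are, respectively,
\[
1-\gamma\rho\qquad\text{and}\qquad 1-\frac{\sigma_+^2}{4\sigma_{\max}^2}\,\gamma\rho .
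\]
The first is attained. For $A=I$ and $b=0$, we have $\gamma=1/m$, $\Lb=1/\tau$ and $\hat t_k=s_k=\rho=\tau$. Each step sets the sampled coordinates to zero, so $\E d_k=(1-\tau/m)^kd_0$.

\section{Conclusion}\label{sec:end}

In this paper, we derived the four convergence theorems of \cite{source} from one descent lemma for the Bregman distance to $\bar X$. The same lemma gave an attained rate for the projective stepsizes and exact convergence for DecmSPS. These results concern the inner problem only; they do not decide whether the iterates approach the minimizer of $\psi$ over $\bar X$.

\appendix

\section{The proofs in Sections \ref{sec:pre} and \ref{sec:alg}}\label{app:A}

\subsection*{The proof of Lemma \ref{lem:smooth}}
\begin{proof}
(a) By (\ref{eq:smooth}), $0\le h(x-g/\ell)\le h(x)-\|g\|^2/(2\ell)$.

(b) The point $z$ minimizes $h$, so $\nabla h(z)=0$. For $y=z+g/\ell$, convexity at $x$ and (\ref{eq:smooth}) at $z$ give
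\[
h(x)+\langle g,z-x\rangle+\|g\|^2/\ell\le h(y)\le\|g\|^2/(2\ell).\qedhere
\]
\end{proof}

\subsection*{The proof of Lemma \ref{lem:basic}}
\begin{proof}
The function $D_k-D_{k+1}$ is affine with gradient $-t_kg_k$, and its value at $x_{k+1}$ is $D_k(x_{k+1})$. Evaluate it at $z_k$ and use $d_{k+1}\le D_{k+1}(z_k)$. With $u=x_k-x_{k+1}$, we obtain
\[
d_k-d_{k+1}\ge D_k(x_{k+1})+t_k\langle g_k,x_{k+1}-z_k\rangle
\ge\tfrac\mu2\|u\|^2-s\langle g_k,u\rangle+s\langle g_k,x_k-z_k\rangle,
\]
by (\ref{eq:strong}) and the condition on $s$. Finally, $\frac\mu2\|u\|^2-s\langle g_k,u\rangle\ge-s^2\|g_k\|^2/(2\mu)$.
\end{proof}

\subsection*{The proof of Lemma \ref{lem:sps}}
\begin{proof}
By Lemma \ref{lem:smooth}(a), every quotient in (\ref{eq:sps}) is at least $\mu/(2L_{\max})$, which gives the bounds on the running minimum $\eta_k$. For (\ref{eq:rec}), take $s=t_k$ in Lemma \ref{lem:basic} and insert
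\[
\langle g_k,x_k-z_k\rangle\ge h_k(x_k)-h_k(z_k),\qquad t_k\|g_k\|^2\le\lambda_k\mu\,h_k(x_k),
\]
which hold by convexity and by (\ref{eq:sps}). The identities (\ref{eq:mean}) hold because $J_k$ is independent of the earlier blocks and $F(z_k)=\bar F$.
\end{proof}

\subsection*{The proof of Lemma \ref{lem:proj}}
\begin{proof}
Every $f_i$ vanishes at $z_k$. Averaging parts (b) and (a) of Lemma \ref{lem:smooth} over $i\in J_k$ gives
\begin{equation}\label{eq:cut}
\langle g_k,x_k-z_k\rangle\ge f_{J_k}(x_k)+q_k/2\ge q_k .
\end{equation}
If $g_k=0$, this forces $f_{J_k}(x_k)=0$, and the claim holds since $d_{k+1}=d_k$. Let $g_k\ne0$. Then $q_k>0$ and $\rho\le s_k\le\mu q_k/\|g_k\|^2$.

We check that Lemma \ref{lem:basic} applies with $s=s_k$. This is clear if $t_k=s_k$. If $t_k=\hat t_k$, the optimality condition in (\ref{eq:proj}) reads $\langle g_k,u\rangle=q_k$, where $u=x_k-x_{k+1}$. Hence $\langle g_k,x_{k+1}-z_k\rangle\ge0$ by (\ref{eq:cut}). Moreover, $t_k\ge s_k$, because (\ref{eq:strong}) and the Cauchy--Schwarz inequality give
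\[
t_kq_k=\langle x_k^*-x_{k+1}^*,u\rangle=D_k(x_{k+1})+D_{k+1}(x_k)\ge\mu\|u\|^2\ge\frac{\mu q_k^2}{\|g_k\|^2}\ge s_kq_k .
\]
Lemma \ref{lem:basic} and (\ref{eq:cut}) now yield
\[
d_k-d_{k+1}\ge s_k\Big(f_{J_k}(x_k)+\frac{q_k}2-\frac{s_k\|g_k\|^2}{2\mu}\Big)\ge\rho f_{J_k}(x_k).\qedhere
\]
\end{proof}

\section{The proofs in Section \ref{sec:conv}}\label{app:B}

\subsection*{The proof of Theorem \ref{th:sub}}
\begin{proof}
We use a potential form of the summation in \cite{zinkevich,orvieto}. Let $V_k=(M-d_k)/t_{k-1}$. For $0\le k<K$ we have $M-d_k\ge0$ and $t_k\le t_{k-1}$, so (\ref{eq:rec}) gives
\[
\theta_kh_k(x_k)-h_k(z_k)\le\frac{d_k-d_{k+1}}{t_k}=V_{k+1}-\frac{M-d_k}{t_k}\le V_{k+1}-V_k .
\]
The right-hand sides sum to $V_K-V_0\le M/(\lambda_{K-1}\tilde L)$. Taking expectations with (\ref{eq:mean}), we get
\[
\sum_{k=0}^{K-1}\Big(\theta_k\E G_k-\frac{\lambda_k}2\sigma_\tau^2\Big)\le\frac{\E M}{\lambda_{K-1}\tilde L}.
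\]
The claim follows from $\theta_k\ge(2-\lambda_0)/2$, $G_k\ge0$ and the convexity of $F$.
\end{proof}

\subsection*{The proof of Theorem \ref{th:lin}}
\begin{proof}
Since $h_k\ge0$ and $\theta_k>0$, (\ref{eq:rec}) and the bounds on $\eta_k$ give
\[
d_{k+1}\le d_k-\lambda_k\theta_k\tilde L\,h_k(x_k)+\lambda_k\frac{\gamma_b}{\lambda_0}h_k(z_k).
\]
Take expectations. By (\ref{eq:mean}), $\E_kh_k(x_k)\ge G_k\ge\gamma d_k$ and $\E_kh_k(z_k)=\sigma_\tau^2$.
\end{proof}

\subsection*{The proof of Theorem \ref{th:exact}}
\begin{proof}
Define the weighted mean $\tilde\eta_k=\E_k[\eta_kh_k(x_k)]/\E_kh_k(x_k)$, with $\tilde\eta_k=\eta_{k-1}$ if the denominator vanishes. Then $\tilde L\le\tilde\eta_k\le\eta_{k-1}$. Since $h_k(x_k)\le N\,\E_kh_k(x_k)$, we also have $\eta_{k-1}-\tilde\eta_k\le N\,\E_k[\eta_{k-1}-\eta_k]$. By Lemma \ref{lem:sps},
\begin{align*}
\E_kd_{k+1}&\le d_k-\lambda_k\theta_k\tilde\eta_k(G_k+\sigma_\tau^2)+\lambda_k\eta_{k-1}\sigma_\tau^2\\
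&=d_k-\lambda_k\theta_k\tilde\eta_kG_k+\lambda_k\sigma_\tau^2\big(\eta_{k-1}-\tilde\eta_k+\lambda_k\tilde\eta_k/2\big).
\end{align*}
Put $e_k=\E d_k$ and $\delta_k=\E[\eta_{k-1}-\eta_k]/\eta_{-1}\ge0$, so that $\sum_k\delta_k\le1$. Whenever $\lambda_k\le1$, we obtain
\begin{equation}\label{eq:fine}
e_{k+1}\le e_k-\tfrac12\tilde L\lambda_k\E G_k+\nu\lambda_k(N\delta_k+\lambda_k/2).
\end{equation}

(a) Sum (\ref{eq:fine}) over $k<K$, and use $e_K\ge0$, $\lambda_{K-1}\le\lambda_k\le\lambda_0$ and the convexity of $F$.

(b) Let $\omega=\gamma\tilde L/2$. Take any $j$ with $\lambda_j\le\min\{1,1/\omega\}$, and set $B=\nu\lambda_j/(2\omega)$. For $k\ge j$, (\ref{eq:fine}) and $G_k\ge\gamma d_k$ give
\[
e_{k+1}-B\le(1-\omega\lambda_k)(e_k-B)+\nu N\lambda_j\delta_k .
\]
The factors $1-\omega\lambda_k$ lie in $[0,1]$, so for $K>j$,
\[
e_K\le e_j\exp\Big(-\omega\sum_{k=j}^{K-1}\lambda_k\Big)+\nu\lambda_j\Big(N+\frac1{2\omega}\Big).
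\]
Letting $K\to\infty$ and then $j\to\infty$ shows that $e_K\to0$. In particular, $\{e_j\}$ is bounded. For $\lambda_k=1/(c\sqrt{k+1})$ and large $K$, choose $j=\lfloor K/2\rfloor$. Then the sum in the exponent is at least $\sqrt K/(2c)$ and $\lambda_j=\mathcal O(1/\sqrt K)$, which gives the rate.
\end{proof}

\subsection*{The proof of Theorem \ref{th:proj}}
\begin{proof}
Lemma \ref{lem:proj} gives $\E d_{k+1}\le\E d_k-\rho\,\E F(x_k)$. Summation and the convexity of $F$ prove the first claim. Under Assumption \ref{as:growth}, we get $\E d_{k+1}\le(1-\gamma\rho)\E d_k$. If $d_0>0$, the case $k=0$ shows that $1-\gamma\rho\ge0$, and we iterate. If $d_0=0$, every $d_k$ vanishes.
\end{proof}

\subsection*{The proof of Corollary \ref{cor}}
\begin{proof}
The definition of $L$ and Lemma \ref{lem:smooth}(a) give $\|\nabla F\|^2\le2LL_{\max}F$, so (a) follows from Theorem \ref{th:proj}. Combining this bound with the PL inequality at a point where $F>0$ shows that
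\[
\kappa:=\frac{\gamma\mu}{4LL_{\max}}\le1 .
\]
The PL inequality also holds under Assumption \ref{as:growth}, since convexity and (\ref{eq:strong}) give
\[
F(x)^2\le\|\nabla F(x)\|^2\min_{z\in\bar X}\|x-z\|^2\le\frac{2}{\gamma\mu}\|\nabla F(x)\|^2F(x).
\]
The bounds in (b) and (c) equal $d_0/(\kappa\rho K)$ and $(1-\kappa\gamma\rho)^kd_0$. As $\kappa\le1$, they follow from Theorem \ref{th:proj}.
\end{proof}

\end{document}
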